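\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Deep Network Approximation for Smooth Functions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Shen, Yang, and Zhang proved that every $f\in C^s([0,1]^d)$ lies within $\mathcal{O}(\|f\|_{C^s}(NL)^{-2s/d})$ of a ReLU network of width $\mathcal{O}(N\ln N)$ and depth $\mathcal{O}(L\ln L)$, with explicit constants valid for all $N$ and $L$. This paper gives a short, self-contained proof, with smaller constants and no logarithm in the width. The proof needs no step-function network, no bit-extraction network, no trifling region, and no median. Their roles are taken by three formulas in the distance to the nearest integer. The first multiplies a real number by an integer exactly, the second reads off a stored coefficient, and the third joins local approximations without increasing the error.
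\end{abstract}

\section{Introduction}

A basic question about networks with the rectified linear unit (ReLU) is how accurately they can approximate a smooth function once their width and depth are prescribed. Lu, Shen, Yang, and Zhang \cite{LSYZ} answered it up to logarithmic factors. Their proof, like its successors, builds several specialized sub-networks and then repairs the result near the cell boundaries of a grid. We show that most of this work can be done by a single function, the sawtooth
\[
\tau(y):=\dist(y,\Z).
\]

\subsection{Main result}

Write $\|f\|_{C^s}$ for the largest of the norms $\|\partial^\alpha f\|_{L^\infty([0,1]^d)}$ with $\|\alpha\|_1\le s$. As in \cite{LSYZ}, a network has width $W$ and depth $D$ if it has at most $D$ hidden layers, each with at most $W$ neurons.

\begin{theorem}\label{thm:main}
Let $s,d,N,L\in\N^+$ and $f\in C^s([0,1]^d)$. Some ReLU network $\phi$ of width $C_1(N+2)$ and depth $C_2(L+2)\log_2(4L)+d$ satisfies
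\[
\|\phi-f\|_{L^\infty([0,1]^d)}\le C_3\|f\|_{C^s}N^{-2s/d}L^{-2s/d},
\]
with $C_1=14s^d2^dd$, $C_2=6s^2$, and $C_3=2(s+1)^d3^s$.
\end{theorem}

The main theorem of \cite{LSYZ}, Theorem 1.1 there, is the same assertion with
\[
\text{width } 17s^{d+1}3^dd\,(N+2)\log_2(8N),\qquad
\text{depth } 18s^2(L+2)\log_2(4L)+2d,
\]
and error constant $85(s+1)^d8^s$. Each of these exceeds its counterpart in Theorem~\ref{thm:main}. That theorem therefore follows for all $s,d,N,L$, with its stated constants.

\subsection{Contributions and related work}

For narrow, deep networks, the exponent $2s/d$ is due to Yarotsky \cite{Y18} when $s\le1$ and to Yarotsky and Zhevnerchuk \cite{YZ} in general. Siegel \cite{Siegel} extended it to Sobolev and Besov spaces. For varying width and depth, Yang \cite{Yang} removed the logarithms of \cite{LSYZ} when both are sufficiently large. Recently Nagler \cite{Nagler} obtained the rate $(N^2L^2\ln N)^{-s/d}$ with bounded weights. His paper also simplifies the standard components of the argument, which makes it the closest earlier work to ours.

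Apart from the steps that serve only their sharper results, the proofs in \cite{Yang,Nagler} use the same five components as \cite{LSYZ}. Table~\ref{tab:compare} lists them. We keep two constructions, Lemmas~\ref{lem:fold} and~\ref{lem:table}, and prove both in full. The rest is obtained by composition, through the following observations.

\begin{enumerate}[(i)]
\item \textbf{Exact products.} One folding network computes both $\tau(y)$ and $y^2-\tau(y)^2$. When the second output is used to multiply two numbers, the error terms cancel whenever one factor is an integer.

\item \textbf{Point fitting without a decoder.} Store coefficients as the base-$Q$ digits of a number $w$. Then $\tau(Q^cw)$ approximates the coefficient in position $c$, and (i) supplies the product $Q^cw$ exactly. No digit has to be isolated, selected, or reassembled.

\item \textbf{Uniform approximation without a trifling region.} One of the two numbers $y\pm\tau(y)$ is a nearest integer to $y$. We try both in each coordinate, penalize candidates that are off the grid, and take a maximum. This replaces both the localization network and the repair at cell boundaries.
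\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{The components of the earlier proofs and their replacements.}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
task & \cite{LSYZ,Yang,Nagler} & this paper\\
\midrule
store $N^2L$ numbers & interpolation network & Lemma~\ref{lem:table}\\
multiply & product network & Lemma~\ref{lem:fold}, applied twice\\
find the grid point & approximate step-function network & the candidates $y\pm\tau(y)$\\
read a coefficient & digit-extraction network & the value $\tau(Q^cw)$\\
treat cell boundaries & exceptional region and a median & the maximum \eqref{eq:max}\\
\bottomrule
\end{tabular}
\end{table}

For comparison, the proof in \cite{LSYZ} uses twelve lemmas and three propositions, with three of the lemmas quoted from other papers. Ours uses two lemmas and two propositions, and quotes only Taylor's theorem.

Several of the underlying ideas are borrowed. Local Taylor polynomials are used as in \cite{Y17,YZ,LSYZ}, and storing data in the digits of a weight goes back to \cite{BMM}. Composed sawtooth functions appear in \cite{Telgarsky}. Their use for squares and products is due to \cite{Y17}, with a version for arbitrary width in \cite[Lemma 5.1]{LSYZ}. Lemma~\ref{lem:table} is a weak form of known interpolation results and relies on the same mechanism; see \cite{SYZ19,SYZ20,DDFHP} and \cite[Section 4.2]{Nagler}. With activation functions other than ReLU, digits are read by a shift followed by a periodic function in \cite{SYZ21}, and the identity minus a sawtooth serves as a continuous floor in \cite{SYZ22}. The penalized maximum is modeled on McShane's extension formula \cite{McShane}, which has been used to approximate Lipschitz functions by ReLU networks, for example in \cite{BJK}. That formula has a term for every grid point, whereas ours has $2^d$ terms that move with the input. Our contribution is to use (i)--(iii) to remove the last three constructions in Table~\ref{tab:compare}.

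\subsection{Discussion}

As in \cite{LSYZ}, the magnitude of the weights is unrestricted and a logarithm remains in the depth. We do not recover the sharper asymptotic rates of \cite{Yang,Nagler}. The near optimality of the rate is a separate result \cite[Section 2.3]{LSYZ}, which is neither used nor reproved here.

\medskip
\textbf{Organization}: Section~\ref{sec:approx} reduces Theorem~\ref{thm:main} to Theorems~\ref{thm:glue} and~\ref{thm:local}. These are proved in Sections~\ref{sec:glue} and~\ref{sec:local}. Section~\ref{sec:props} proves the two propositions behind Theorem~\ref{thm:local}, and Section~\ref{sec:conclusion} has closing remarks.

\section{Approximation of smooth functions}\label{sec:approx}

\subsection{Notation}

Let $\sigma(t)=\max\{t,0\}$, applied entrywise to vectors. A \emph{network} is a map $A_\ell\circ\sigma\circ\cdots\circ A_1\circ\sigma\circ A_0$ with affine maps $A_i$ and $\ell\ge1$ hidden layers. It may have several outputs, and it is globally Lipschitz. We count sizes by three rules.
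\begin{itemize}
\item Composing networks adds their depths and takes the largest of their widths. Affine maps cost nothing.
\item Running networks in parallel adds their widths and takes the largest of their depths. Indeed, a hidden layer can be copied to the next one because $\sigma\circ\sigma=\sigma$.
\item Carrying a real number through a layer costs two neurons, since $t=\sigma(t)-\sigma(-t)$.
\end{itemize}
The function $\tau$ is $1$-periodic and $1$-Lipschitz. It takes values in $[0,\frac12]$ and is the identity on that interval. Throughout, $n,K\ge2$ and $k,r,L\ge1$ are integers, and $G:=\{0,1,\dots,K\}^d$.

\subsection{Proof of Theorem~\ref{thm:main}}

We first allow the network a hint: besides $x$, it receives the index $\beta$ of a nearby grid point $\beta/K$. That is, we look for a network $\Psi:\R^d\times\R^d\to\R$ such that
\begin{equation}\label{eq:hint}
|\Psi(\beta,x)-f(x)|\le\varepsilon
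\quad\text{for all $\beta\in G$ and $x\in[0,1]^d$ with $\|Kx-\beta\|_\infty\le1$.}
\end{equation}
Theorem~\ref{thm:glue} removes the hint, and Theorem~\ref{thm:local} provides $\Psi$.

\begin{theorem}\label{thm:glue}
Let $f:[0,1]^d\to\R$ and $K\le n^r$. Suppose that a network $\Psi$ of width $W$ and depth $D\ge r+2$ satisfies \eqref{eq:hint}. Then some network $\phi$ of width $2^d\big(W+d(n+2)\big)$ and depth $D+r+2+d$ satisfies $|\phi-f|\le\varepsilon$ on $[0,1]^d$.
\end{theorem}

\begin{theorem}\label{thm:local}
Let $f\in C^s([0,1]^d)$ with $\|f\|_{C^s}\le1$, and let $(K+1)^d\le n^2L^2$. Then some network $\Psi$ of width $s^d(12n+4)+2d$ and depth $(2L+s+1)(r+2)$ satisfies \eqref{eq:hint} with
\[
\varepsilon=4s^dn^{-r}+(s+1)^dK^{-s}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $f=0$ is trivial, so by scaling we may assume $\|f\|_{C^s}=1$. Put $R=(NL)^{2/d}$. The required error is $C_3R^{-s}$. If $R<3$, this exceeds $1$ and $\phi=0$ suffices. Otherwise set
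\[
n=N+1,\qquad K=\lfloor R\rfloor-1\ge2,\qquad r=\lceil 2s\log_2(2L)\rceil.
\]
Then
\[
(K+1)^d\le R^d\le n^2L^2,\qquad R<K+2\le2K,\qquad n^r\ge n^{2s}L^{2s}\ge R^s\ge K.
\]
So Theorems~\ref{thm:local} and~\ref{thm:glue} apply. They give a network with error at most
\[
4s^dR^{-s}+(s+1)^d2^sR^{-s}\le 2(s+1)^d3^sR^{-s}.
\]
Its width is
\[
2^d\big(s^d(12N+16)+d(N+5)\big)\le 14s^d2^dd\,(N+2),
\]
and its depth is
\[
(2L+s+2)(r+2)+d\le 2s(L+2)\cdot3s\log_2(4L)+d.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:glue}}\label{sec:glue}

We compute $\tau$ by repeated folding. A fold changes the square of a number by a piecewise affine amount, so the same neurons also keep track of $y^2$. This second output will be used in Section~\ref{sec:product}.

\begin{lemma}\label{lem:fold}
A network of width $n+2$ and depth $k+2$ computes both $\tau(y)$ and $S(y):=y^2-\tau(y)^2$ for all $y\in[-n^k,n^k]$.
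\end{lemma}

\begin{proof}
Let $T_j(t)=\dist(t,n^j\Z)$ and $z_j=T_j(y)$. Then $z_0=\tau(y)$. Since $|y|\le n^{k+1}/2$, we have $z_{k+1}=|y|=\sigma(y)+\sigma(-y)$, which the first layer computes.

For $0\le j\le k$, the number $z_{j+1}$ lies in $[0,n^{j+1}/2]$ and is congruent to $y$ or $-y$ modulo $n^j$. Hence $z_j=T_j(z_{j+1})$. Between consecutive multiples of $n^j/2$, the function $T_j$ is affine with slope $\pm1$, so $t^2-T_j(t)^2$ is affine there too. Both functions are continuous and vanish at $0$. On $[0,n^{j+1}/2]$ they are therefore linear combinations of the $n$ functions
\[
\sigma(t-in^j/2),\qquad i=0,1,\dots,n-1.
\]
Thus one layer of $n$ neurons turns $z_{j+1}$ into $z_j$ and $z_{j+1}^2-z_j^2$. Use such a layer for $j=k,\dots,0$, with two more neurons carrying the sum of the differences found so far. The final sum telescopes to $z_{k+1}^2-z_0^2=S(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
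Let $M$ be a Lipschitz constant of $\Psi$ for the norm $\|\cdot\|_1$. For $x\in[0,1]^d$ and $e\in\{-1,1\}^d$, define $v^e\in\R^d$ by $v^e_i=Kx_i+e_i\tau(Kx_i)$, and set
\begin{equation}\label{eq:max}
\phi(x):=\max_{e\in\{-1,1\}^d}\Big(\Psi(v^e,x)-M\sum_{i=1}^d\tau(v^e_i)\Big).
\end{equation}
Since $\tau(Kx_i)\le\min\{Kx_i,\,K-Kx_i,\,\frac12\}$, we have $v^e\in[0,K]^d$ and $\|Kx-v^e\|_\infty\le\frac12$.

Fix $e$, and round the coordinates of $v^e$ to nearest integers to get $\beta\in G$. Then $\|v^e-\beta\|_1=\sum_i\tau(v_i^e)$ and $\|Kx-\beta\|_\infty\le1$. By the choice of $M$ and by \eqref{eq:hint}, the term of \eqref{eq:max} indexed by $e$ is at most $\Psi(\beta,x)\le f(x)+\varepsilon$. On the other hand, $v^e\in G$ for at least one $e$, and that term equals $\Psi(v^e,x)\ge f(x)-\varepsilon$. Hence $|\phi(x)-f(x)|\le\varepsilon$.

The network for $\phi$ has three blocks, in which $\tau$ is computed by Lemma~\ref{lem:fold} with $k=r$. The first block carries $x$ and computes all $\tau(Kx_i)$, hence all $v^e$, with width $d(n+4)$ and depth $r+2$. The second computes the $2^d$ terms in parallel, with width $2^d\big(W+d(n+2)\big)$ and depth $D$. The third takes their maximum in pairs using $\max\{a,b\}=a+\sigma(b-a)$, with width $3\cdot2^{d-1}$ and depth $d$. The second of these widths is the largest.
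\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}

\subsection{Proof sketch of Theorem~\ref{thm:local}}\label{sec:sketch}

The network $\Psi$ evaluates the Taylor polynomial of $f$ at $\beta/K$. It looks up each coefficient and multiplies it by coordinates of $x-\beta/K$, one at a time. The next two propositions, proved in Section~\ref{sec:props}, provide these operations.

\begin{proposition}\label{prop:product}
There is a network $\mu_k$ of width $2n+4$ and depth $k+2$ such that, for all $a,b\in[-n^k,n^k]$,
\[
|\mu_k(a,b)-ab|\le\tfrac14,\qquad\text{and}\qquad \mu_k(a,b)=ab\quad\text{if $b\in\Z$.}
\]
\end{proposition}

\begin{proposition}\label{prop:fit}
Let $\xi_m\in[-1,1]$ for $m=0,1,\dots,n^2L^2-1$. There is a network $g$ of width $12n+4$ and depth $(2L+2)(r+2)$ such that $|g(m)|\le1$ and $|g(m)-\xi_m|\le4n^{-r}$ for all these $m$.
\end{proposition}

\subsection{Constructive proof}

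\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $Q=n^r$. Let $\beta$ and $x$ be as in \eqref{eq:hint}, and let $h=x-\beta/K$, so that $\|h\|_\infty\le1/K\le\frac12$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Big|f(x)-\sum_{\|\alpha\|_1<s}\xi_{\alpha,\beta}\,h^\alpha\Big|
\le\sum_{\|\alpha\|_1=s}\frac{|h^\alpha|}{\alpha!}\le(s+1)^dK^{-s},
\end{equation}
where $\xi_{\alpha,\beta}=\partial^\alpha f(\beta/K)/\alpha!\in[-1,1]$. The sum on the left has at most $s^d$ terms.

\step{1}{Look up the coefficients.}
The linear map $m(\beta)=\sum_{i=1}^d\beta_i(K+1)^{i-1}$ sends $G$ injectively into $\{0,\dots,n^2L^2-1\}$. For each $\alpha$, Proposition~\ref{prop:fit} therefore gives a network $g_\alpha$ with
\[
|g_\alpha(m(\beta))|\le1\quad\text{and}\quad|g_\alpha(m(\beta))-\xi_{\alpha,\beta}|\le4/Q\qquad\text{for all $\beta\in G$.}
\]

\step{2}{Multiply and sum.}
Write $u\odot t=\mu_r(u,Qt)/Q$. If $|u|\le1$, $|u-u^*|\le4/Q$, and $|t|\le\frac12$, then Proposition~\ref{prop:product} gives
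\[
|u\odot t|\le\frac12+\frac1{4Q}\le1
\qquad\text{and}\qquad
|u\odot t-u^*t|\le\frac2Q+\frac1{4Q}\le\frac4Q.
\]
So both bounds of Step 1 survive a multiplication. Start from $g_\alpha(m(\beta))$ and apply $\odot$ successively with the $\|\alpha\|_1\le s-1$ factors $h_i$ of $h^\alpha$. The result is within $4/Q$ of $\xi_{\alpha,\beta}h^\alpha$. Let $\Psi(\beta,x)$ be the sum of these results over $\|\alpha\|_1<s$. By \eqref{eq:taylor}, it satisfies \eqref{eq:hint} with the stated $\varepsilon$.

\step{3}{Count neurons and layers.}
Both $m(\beta)$ and $h$ are affine in $(\beta,x)$, so this recipe defines a network on all of $\R^d\times\R^d$. Each term has width $12n+4$ and depth $(2L+2)(r+2)+(s-1)(r+2)$. The terms run in parallel, beside $2d$ neurons that carry $h$. This gives the stated size.
\end{proof}

\section{Proofs of the propositions in Section~\ref{sec:sketch}}\label{sec:props}

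\subsection{Proof of Proposition~\ref{prop:product} for products}\label{sec:product}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Let $y_\pm=(a\pm b)/2\in[-n^k,n^k]$. Two parallel copies of the network in Lemma~\ref{lem:fold} compute
\[
\mu_k(a,b):=S(y_+)-S(y_-)=ab-\tau(y_+)^2+\tau(y_-)^2.
\]
Both squares on the right lie in $[0,\frac14]$. They are equal if $y_+-y_-=b$ is an integer.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit} for point fitting}

We first show how to store $n^2L$ real numbers. Each of them will then hold $L$ of the values $\xi_m$.

\begin{lemma}\label{lem:table}
Let $E\subseteq\R$ be a union of at most $n^2L$ disjoint compact intervals, which may be single points. If $F:E\to\R$ is affine on each interval, then a network of width $6n+2$ and depth $L+1$ computes $F$ on $E$.
\end{lemma}

\begin{proof}
Consider any disjoint compact intervals $I_1<\dots<I_p$. Choose two distinct points $t_{2i-1},t_{2i}$ in the open gap immediately to the left of each $I_i$ (for $i=1$ the gap is a half-line). The functions $\sigma(t-t_{2i-1})$ and $\sigma(t-t_{2i})$ vanish on the earlier intervals and span the affine functions on $I_i$. Choosing coefficients from left to right, we obtain:
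\begin{itemize}
\item[$(*)$] On $I_1\cup\dots\cup I_p$, every function that is affine on each $I_i$ is a linear combination of the same $2p$ functions $\sigma(t-t_j)$.
\end{itemize}

We apply $(*)$ at two scales. After adding points to $E$, we may assume that it has exactly $n^2L$ intervals. Split them into $n$ groups of $nL$ consecutive intervals, with disjoint convex hulls $J_1,\dots,J_n$. Within each group, $(*)$ gives
\[
F(t)=\sum_{j=1}^{2nL}c_{ij}\,\sigma(t-t_{ij})\qquad\text{for $t\in E\cap J_i$.}
\]
Define $u_j^\pm(t)=\sigma(\pm c_{ij})\cdot(t-t_{ij})$ for $t\in J_i$ and $1\le i\le n$. Since $\sigma$ is positively homogeneous,
\begin{equation}\label{eq:table}
F=\sum_{j=1}^{2nL}\big(\sigma(u_j^+)-\sigma(u_j^-)\big)\qquad\text{on $E$.}
\end{equation}
Each $u_j^\pm$ is affine on each $J_i$. By $(*)$ for $J_1,\dots,J_n$, all the $u_j^\pm$ are linear combinations of the same $2n$ neurons, which form the first layer. Each of the next $L$ layers copies these $2n$ nonnegative values, evaluates $4n$ of the $4nL$ neurons $\sigma(u_j^\pm)$, and carries the partial sum of \eqref{eq:table} in two further neurons.
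\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Put $Q=n^r$, $\eta_m=(\xi_m+1)/4\in[0,\frac12]$, and $q_m=\lfloor Q\eta_m\rfloor\in\{0,\dots,Q-1\}$. Use the $q_m$ as base-$Q$ digits of the numbers
\[
w_a=\sum_{j=0}^{L-1}q_{aL+j}\,Q^{-j-1}\in[0,1),\qquad a=0,1,\dots,n^2L-1.
\]
Write $m=aL+c$ with $0\le c<L$. The fractional part of $Q^cw_a$ has first digit $q_m$, so it lies in $[q_m/Q,(q_m+1)/Q)$, as does $\eta_m$. Since $\tau$ is $1$-periodic and $1$-Lipschitz and $\tau(\eta_m)=\eta_m$, we get $|\tau(Q^cw_a)-\eta_m|\le1/Q$. Therefore
\[
g(m):=4\,\tau(Q^cw_a)-1
\]
lies in $[-1,1]$ and is within $4/Q$ of $\xi_m$. We compute it in four stages:
\[
m\ \longmapsto\ (w_a,c)\ \longmapsto\ (w_a,Q^c)\ \longmapsto\ Q^cw_a\ \longmapsto\ g(m).
\]
\begin{enumerate}
\item Both $w_a$ and $c=m-aL$ are affine in $m$ on each of the $n^2L$ intervals $[aL,aL+L-1]$. Apply Lemma~\ref{lem:table} twice in parallel.
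\item Apply Lemma~\ref{lem:table} to $c\mapsto Q^c$ on the $L$ points $0,\dots,L-1$, while carrying $w_a$.
\item Apply $\mu_{rL}$ from Proposition~\ref{prop:product}. The product is exact, because $w_a\in[0,1)$ and $Q^c$ is an integer in $[1,n^{rL}]$.
\item Apply Lemma~\ref{lem:fold} with $k=rL$.
\end{enumerate}
The largest width is $12n+4$, in the first stage. The total depth is $2(L+1)+2(rL+2)\le(2L+2)(r+2)$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The approximation theorem of \cite{LSYZ} follows, with smaller constants and width linear in $N$, from Taylor's theorem, a folding network, and a lookup table. The folding network serves for localization, multiplication, and decoding alike. Theorem~\ref{thm:glue} uses no smoothness of $f$ and nothing about how $\Psi$ is built, so it can also replace the trifling region in other constructions on a uniform grid. We leave open whether the same formulas can shorten the proofs of the sharper rates in \cite{Yang,Nagler}.

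\end{document}
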